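# LOSSLESS CONVEXIFICATION OF ASTEROID GRAVITY FOR DESCENT TARGETING ABOVE A SEPARATING PLANE

Claude

*Autonomous unpublished manuscript*

Convex descent guidance removes the nonconvex thrust bound with a slack variable, but it handles asteroid gravity by iteration. This paper shows that gravity has a slack variable of its own in the targeting problem. That problem joins two positions in a fixed time under a given thrust law derived from a convex potential, such as coasting or line of sight braking. With a slack variable for the squared radius, Hamilton's action is convex for every moving distribution of positive mass. The relaxation is lossless if a plane of fixed orientation has the mass below it and the end points above it, and accelerates upward at least as fast as the thrust can. Exactly one trajectory then stays above the plane, however large the mass or the flight time. For a homogeneous ellipsoid spinning about its shortest axis, one convex problem finds the coasting arc that joins two northern points and stays north of the equator, or proves that none exists. Propellant is not minimized.

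## INTRODUCTION

A lander near a small body must solve a targeting problem for each release or correction maneuver. Around a point mass this is Lambert's problem, whose solutions have been counted.[1,2] Around an irregular, spinning asteroid it is usually solved by refining a guess. When the refinement fails, the vehicle does not learn whether the guess was poor or no trajectory exists.

Convex optimization avoids this ambiguity when it applies. Açıkmeşe and Ploen convexified the lower thrust bound without loss in constant gravity.[3] Pinson and Lu carried that relaxation to asteroids and treated gravity by successive solution.[4] They tried five ways of dividing the gravity terms between the state matrix and a forcing vector. The best kept the scalar coefficient $\mu/\|r\|^3$ in the matrix, although this is not the Jacobian of gravity. Their finding suggests the question studied here. Can gravity be relaxed without loss, as the thrust bound is, with that coefficient as the dual variable?

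Recent convex methods still use sequential approximation[5] or relax a polynomial approximation of the targeting constraint.[6] Two other lines of work are closer to this paper. McEneaney, Dower and Han write the potential as a maximum of quadratics and solve orbital boundary value problems by least action.[7,8] Their convexity argument needs a short horizon. In the $N$-body problem, convexity of the potential in squared distances has been combined with Poincaré inequalities to identify relative equilibria as action minimizers.[9,10] Both ideas are used below. The slack variable is familiar from sensor localization,[11] and the kinetic energy estimate is a vector form of the convexity of $\int|\nabla\sqrt{\rho}|^2$.[12]

The main result, Proposition 3, replaces the short horizon by a geometric separation condition. Under that condition it gives existence, uniqueness above the separating plane, and an exact convex formulation for an arbitrary moving mass distribution. No earlier result of this kind, free of bounds on mass and flight time, is known to the author. The thrust law is given, so the minimum fuel problem of Reference 4 is not itself convexified.

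The paper first states the problem, relaxes it and makes it convex by a change of variables. It then proves the relaxation lossless under the separation condition and treats the triaxial ellipsoid and powered soft landing. The last sections cover successive solution and the sample cases of Reference 4.

## ORIGINAL PROBLEM FORMULATION

An inertial frame is used. The asteroid is a finite positive measure $\nu$ on a compact set, scaled by the gravitational constant so that its total is $\mu$. The mass element $a$ is at $y=y(t,a)$, where $y$ is continuous, and $B(t)$ is the set occupied at time $t$. This includes spinning or tumbling polyhedra and point mass models. Define

$$U(t,r)=\int\frac{d\nu}{\|r-y\|},\qquad \kappa(t,r)=\int\frac{d\nu}{\|r-y\|^{3}}. \tag{1}$$

For one point mass at the origin, $\kappa=\mu/\|r\|^3$. A continuous path is called *clear* if $r(t)\notin B(t)$ for all $t\in[0,t_f]$. By compactness, its distance from the mass then has a positive lower bound.

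The thrust acceleration $u$ is a subgradient of a given function $\Phi(t,r)$. This function is measurable in $t$ and convex and uniformly Lipschitz in $r$, and $\Phi(t,0)$ is bounded. Three examples are

$$\Phi=0,\qquad \Phi=\bar u(t)\cdot r,\qquad \Phi=\sigma(t)\|r-c(t)\|. \tag{2}$$

They describe coasting, a prescribed acceleration, and acceleration of magnitude $\sigma\ge0$ directed away from a moving point $c$. The vehicle mass follows afterward from $\dot m=-m\|u\|/v_{ex}$.

The targeting problem, Problem G1, is to find a clear path with Lipschitz velocity such that

$$\ddot r=\nabla U(t,r)+u,\qquad u\in\partial\Phi(t,r),\qquad r(0)=r_0,\qquad r(t_f)=r_f. \tag{3}$$

The flight time $t_f$ is given, and differential relations hold almost everywhere.

Solutions are stationary points of the action $\int(\frac12\|\dot r\|^2+U+\Phi)\,dt$. Since $U$ is harmonic, it has a concave direction wherever its Hessian is nonzero. The action is therefore generally nonconvex on long flights.

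## CONVEXIFICATION AND RELAXATION OF GRAVITY

Introduce a slack variable $w\ge0$, which can be pictured as displacement into a fourth spatial dimension. The potential becomes

$$V(t,r,w)=\int\left(\|r-y\|^2+w^2\right)^{-1/2}d\nu. \tag{4}$$

The relaxed problem, Problem G2, is

$$\min\ J(r,w)=\int_0^{t_f}\left[\tfrac12\|\dot r\|^2+\tfrac12\dot w^2+V(t,r,w)+\Phi(t,r)\right]dt. \tag{5}$$

Here $r\in H^1$ has the end points of Eq. (3), and $0\le w\in H_0^1$. The space $H^1$ consists of absolutely continuous functions with square integrable derivative, and $H_0^1$ of those that vanish at both ends. The relaxation is called *lossless* if its minimizer is unique, has $w\equiv0$, and solves Problem G1.

For a clear path $r$ and scalar $\phi\in H_0^1$, let

$$Q_r(\phi)=\int_0^{t_f}\left[\dot\phi^2-\kappa(t,r(t))\,\phi^2\right]dt. \tag{6}$$

**Proposition 1:** Let $r\in H^1$ be a clear path with the required end points. Then $(r,0)$ minimizes Problem G2 if and only if $r$ solves Problem G1 and $Q_r\ge0$. If in addition $Q_r(\phi)>0$ for every $\phi\ne0$, there is no other minimizer.

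**Proof:** The inequality of arithmetic and geometric means gives, for $q>0$ and $k\ge0$,

$$q^{-1/2}\ge\tfrac32k^{1/3}-\tfrac12kq, \tag{7}$$

with equality when $k=q^{-3/2}$. Take $k=\|r-y\|^{-3}$ and $q=\|r+\xi-y\|^2+w^2$, and integrate over the body. The result is

$$V(t,r+\xi,w)\ge U(t,r)+\nabla U(t,r)\cdot\xi-\tfrac12\kappa(t,r)\left(\|\xi\|^2+w^2\right).$$

Suppose that $r$ solves Problem G1 and that $\xi$ has components $\xi_i\in H_0^1$. Convexity gives $\Phi(t,r+\xi)\ge\Phi(t,r)+u\cdot\xi$. The terms linear in $\xi$ cancel after an integration by parts, leaving

$$J(r+\xi,w)-J(r,0)\ge\tfrac12\Big[Q_r(w)+\sum_{i=1}^3Q_r(\xi_i)\Big]. \tag{8}$$

This holds for perturbations of any size, and it proves sufficiency and uniqueness.

Conversely, let $(r,0)$ be a minimizer. Differentiating in the direction $\xi$ gives

$$\int_0^{t_f}\left[\dot r\cdot\dot\xi+\nabla U\cdot\xi+\Phi'(t,r;\xi)\right]dt\ge0,$$

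where $\Phi'$ is the directional derivative. Since $|\Phi'|\le C\|\xi\|$, applying this to $\pm\xi$ shows that the distribution $u=\ddot r-\nabla U$ is a bounded function. By density, $\int u\cdot\xi\le\int\Phi'(t,r;\xi)$ for all integrable $\xi$. Taking $\xi$ to be a rational vector times an indicator function gives $u\in\partial\Phi$ almost everywhere. Finally,

$$J(r,\varepsilon|\phi|)=J(r,0)+\tfrac12\varepsilon^2Q_r(\phi)+O(\varepsilon^4),$$

so $Q_r\ge0$. ∎

## CHANGE OF VARIABLES

Replace $w$ by the relaxed squared radius

$$s=\|r\|^2+w^2. \tag{9}$$

The squared distance to every mass element is now affine in $(r,s)$. Problem G2 becomes Problem G3:

$$\begin{aligned}\min\ &\int_0^{t_f}\left[\frac{\|\dot r\|^2}{2}+\frac{(\dot s/2-r\cdot\dot r)^2}{2(s-\|r\|^2)}+\int\frac{d\nu}{\sqrt{s-2r\cdot y+\|y\|^2}}+\Phi(t,r)\right]dt\\ \text{s.t. }&\|r\|^2\le s,\qquad (r,s)(0)=(r_0,\|r_0\|^2),\qquad (r,s)(t_f)=(r_f,\|r_f\|^2).\end{aligned} \tag{10}$$

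The admissible pairs are those obtained from Problem G2 through Eq. (9). The second term is taken to be zero where $s=\|r\|^2$.

**Proposition 2:** Problem G3 has a convex admissible set and a convex cost.

**Proof:** Let $(r,s)=(1-\lambda)(r_a,s_a)+\lambda(r_b,s_b)$, where both pairs are admissible and $0<\lambda<1$. Then

$$w^2=s-\|r\|^2=(1-\lambda)w_a^2+\lambda w_b^2+\lambda(1-\lambda)\|r_a-r_b\|^2. \tag{11}$$

Thus $w$ is the Euclidean norm of

$$\left(\sqrt{1-\lambda}\,w_a,\ \sqrt\lambda\,w_b,\ \sqrt{\lambda(1-\lambda)}\,(r_a-r_b)\right),$$

whose components lie in $H_0^1$. It follows that $w\in H_0^1$ and

$$\dot w^2\le(1-\lambda)\dot w_a^2+\lambda\dot w_b^2+\lambda(1-\lambda)\|\dot r_a-\dot r_b\|^2.$$

Add the identity

$$\|\dot r\|^2=(1-\lambda)\|\dot r_a\|^2+\lambda\|\dot r_b\|^2-\lambda(1-\lambda)\|\dot r_a-\dot r_b\|^2.$$

The last terms cancel, so the kinetic energy is convex. The gravity term integrates the convex function $q^{-1/2}$ of an affine argument against a positive measure. The thrust term is convex by assumption. ∎

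## LOSSLESS RELAXATION ABOVE A SEPARATING PLANE

The test in Proposition 1 depends on the unknown trajectory. It can be settled in advance from the geometry. The *separation condition* requires a fixed unit vector $n$ and a function $p(t)$ with Lipschitz derivative such that

$$n\cdot y\le p(t)\quad\text{for all } t \text{ and all } y\in B(t), \tag{12}$$

$$n\cdot r_0>p(0),\qquad n\cdot r_f>p(t_f), \tag{13}$$

$$n\cdot u\le\ddot p(t)\quad\text{for almost all } t,\text{ all } r \text{ and all } u\in\partial\Phi(t,r). \tag{14}$$

For coasting, any stationary or uniformly moving plane satisfies Eq. (14).

Let $\ell$ be $p$ plus the affine function that makes $\ell(0)=n\cdot r_0$ and $\ell(t_f)=n\cdot r_f$. By Eq. (13), $\ell-p\ge\delta$ for some $\delta>0$.

**Proposition 3:** Under the separation condition, Problem G1 has exactly one solution with $n\cdot r(t)>p(t)$ for all $t$. This solution satisfies $n\cdot r\ge\ell$. The relaxation is lossless, and its minimizer is this solution.

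**Proof:** First show that any slack can be converted into altitude at no cost. For an admissible pair $(r,w)$, define

$$\zeta=n\cdot r-\ell,\qquad \tilde\zeta=\sqrt{\zeta^2+w^2},\qquad \tilde r=r+(\tilde\zeta-\zeta)\,n.$$

Both $\zeta$ and $\tilde\zeta$ lie in $H_0^1$, so $\tilde r$ has the required end points. Since $\ddot\ell=\ddot p$,

$$\int_0^{t_f}\tfrac12(n\cdot\dot r)^2dt=\int_0^{t_f}\left[\tfrac12\dot\zeta^2-\ddot p\,\zeta+\tfrac12\dot\ell^2\right]dt, \tag{15}$$

and the same identity holds for $\tilde r$ and $\tilde\zeta$. Compare $J(\tilde r,0)$ with $J(r,w)$ term by term. The motion perpendicular to $n$ is unchanged, and $(d\tilde\zeta/dt)^2\le\dot\zeta^2+\dot w^2$. Because $\tilde\zeta\ge\zeta$, Eq. (14) gives

$$\Phi(t,\tilde r)-\ddot p\,\tilde\zeta\le\Phi(t,r)-\ddot p\,\zeta.$$

For each mass element, Eq. (12) gives

$$\|\tilde r-y\|^2-\left(\|r-y\|^2+w^2\right)=2(\ell-n\cdot y)(\tilde\zeta-\zeta)\ge0, \tag{16}$$

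so the potential does not increase. Hence $J(\tilde r,0)\le J(r,w)$.

Next, minimize $J(r,0)$ over paths with $n\cdot r\ge\ell$. These paths stay at least $\delta$ from the mass, where $U$ is continuous. Since $U\ge0$ and $\Phi$ grows at most linearly, a minimizing sequence is bounded in $H^1$. A subsequence converges weakly and uniformly, and its limit attains the minimum. By the first step, this limit minimizes Problem G2 without the restriction on $n\cdot r$. By Proposition 1, it solves Problem G1.

Finally, let $r$ be any solution of Problem G1 whose altitude $z=n\cdot r-p$ is positive. Eq. (12) gives $n\cdot(r-y)\ge z$, and with Eq. (14),

$$\ddot z=-\int\frac{n\cdot(r-y)}{\|r-y\|^3}\,d\nu+n\cdot u-\ddot p\le-\kappa z. \tag{17}$$

Write $\phi=z\psi$. The classical Jacobi identity, obtained by one integration by parts, reads

$$Q_r(\phi)=\int_0^{t_f}\left[z^2\dot\psi^2-z(\ddot z+\kappa z)\psi^2\right]dt. \tag{18}$$

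By Eq. (17), this is positive unless $\phi=0$. Proposition 1 makes $(r,0)$ the unique minimizer of Problem G2, so there is only one such solution. ∎

The size of the field never enters. Stronger gravity increases $\kappa$, but it bends the altitude history enough to compensate in Eq. (18).

The separation condition cannot be dropped. For a fixed convex shape it is sharp, apart from the case of tangency.

**Proposition 4:** Consider coasting near a fixed compact convex set $K$, with $r_0,r_f\notin K$. If the segment from $r_0$ to $r_f$ misses $K$, the relaxation is lossless for every mass distribution in $K$ and every flight time. If the segment meets the interior of $K$, some mass distribution in $K$ makes it fail to be lossless for every flight time.

**Proof:** In the first case a fixed plane strictly separates the segment from $K$, and Proposition 3 applies.

In the second case, choose a distribution in $K$ that is not coplanar, has a point of the segment in its support, and is symmetric under a half turn about the segment. A small homogeneous ball is one example. Suppose that $(r,0)$ is a minimizer with $r$ clear. The path must leave the line through $r_0$ and $r_f$, so the half turn gives a different minimizer $(r',0)$.

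Whenever $r(t)\ne r'(t)$, the points equidistant from both form a plane, and positive mass lies off that plane. Since $q^{-1/2}$ is strictly convex, the midpoint of the two minimizers in Problem G3 has strictly smaller cost. This is a contradiction. ∎

## THE TRIAXIAL ELLIPSOID

The measure $\nu$ only has to reproduce the exterior field. Consider a homogeneous ellipsoid with semi-axes $\alpha\ge\beta\ge\gamma$. MacLaurin's theorem states that confocal homogeneous ellipsoids of equal mass have the same potential at points outside both.[13]

Shrink the ellipsoid confocally until its shortest axis vanishes. The limit is the *focal measure*, the image of a uniform unit ball of total mass $\mu$ under

$$\operatorname{diag}\left(\sqrt{\alpha^2-\gamma^2},\ \sqrt{\beta^2-\gamma^2},\ 0\right).$$

It lies in the equatorial plane, strictly inside the body. Its field is exact outside the body and, by continuity, on the surface.

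**Proposition 5:** Let the ellipsoid spin at any rate about its shortest axis, and let $\nu$ be its focal measure. Let $r_0$ and $r_f$ have heights $z_0,z_f>0$ above the equatorial plane. Suppose that the thrust law is zero on $(t_1,t_2)$ and has magnitude at most a constant $\sigma$ elsewhere, where $0\le t_1\le t_2\le t_f$ and

$$\tfrac12\sigma t_1^2<z_0,\qquad \tfrac12\sigma(t_f-t_2)^2<z_f. \tag{19}$$

Then the relaxation is lossless. Define

$$p(t)=\tfrac12\sigma\left[\max(t_1-t,0)^2+\max(t-t_2,0)^2\right].$$

If the minimizer avoids the interior of the ellipsoid, it is the only physical trajectory with these end points and this thrust law whose height stays above $p(t)$. If it enters the interior, no such trajectory exists.

**Proof:** Take $n$ along the spin axis. The mass remains at height zero, so Eq. (12) holds. Eq. (19) is Eq. (13), and the thrust bound gives Eq. (14). The physical trajectories are the solutions of Problem G1 that avoid the interior. Apply Proposition 3. ∎

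For coasting, $\sigma=0$ and Eq. (19) is automatic. Every pair of northern points, every spin rate and every flight time is then covered.

## POWERED SOFT LANDING

Problem G1 fixes only positions, but a suitable thrust law also enforces both velocities. Choose $0<t_1<t_2<t_f$. On $[0,t_1]$, let $c(t)$ be the unpowered motion from the initial state $(r_0,v_0)$. On $[t_2,t_f]$, let $c(t)$ be the moving landing site, with $r_f=c(t_f)$. Assume that $c$ has Lipschitz velocity on each of these windows.

Set $\Phi=\sigma\|r-c(t)\|$ on the windows, with $\sigma$ constant, and $\Phi=0$ between them. Unlike in Reference 4, the engine may restart. Write

$$t_c=t_2-t_1,\qquad \bar v=\frac{c(t_2)-c(t_1)}{t_c}.$$

**Proposition 6:** Let $r$ solve Problem G1 with this law. Suppose that $\|\nabla U\|\le g$ along $r$, that $\|\ddot c\|\le g_c$ on the windows, and that $b=\sigma-g-g_c>0$.

Then there are times $t_0\in[0,t_1]$ and $t_3\in[t_2,t_f]$ such that $r=c$ on $[0,t_0]$ and $[t_3,t_f]$, while $\|u\|=\sigma$ on $(t_0,t_1)$ and $(t_2,t_3)$. The total burn time $\tau=t_1-t_0+t_3-t_2$ satisfies

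$$b\tau\le W,\qquad W=\|\bar v-\dot c(t_1)\|+\|\bar v-\dot c(t_2)\|+g\,t_c. \tag{20}$$

If $W<b\min(t_1,t_f-t_2)$, the vehicle starts with velocity $v_0$ and reaches the site at time $t_3$ with zero relative velocity.

**Proof:** Let $e=r-c$ and $\eta=\|e\|$ on the windows. Wherever $\eta>0$,

$$\ddot\eta\ge e\cdot\ddot e/\eta\ge b.$$

Thus $\eta$ cannot be positive between two zeros in the same window. Since $\eta(0)=\eta(t_f)=0$, the times $t_0$ and $t_3$ exist.

For $i=1,2$, let $e_i=e(t_i)$ and $\hat e_i=e_i/\|e_i\|$, with $\hat e_i=0$ if $e_i=0$. The function $\eta$ leaves zero with nonnegative slope and returns with nonpositive slope. Integrating $\ddot\eta\ge b$ over both burns therefore gives

$$b\tau\le\hat e_1\cdot\dot e(t_1)-\hat e_2\cdot\dot e(t_2).$$

The mean velocity on the coast is $\bar v+(e_2-e_1)/t_c$. The velocity at either end of the coast differs from this by at most $gt_c/2$. Hence

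$$b\tau\le W-(\hat e_1-\hat e_2)\cdot(e_1-e_2)/t_c\le W.$$

The last hypothesis forces $t_0>0$ and $t_3<t_f$. Continuity of velocity then gives both velocity conditions. ∎

The control is zero before $t_0$. After $t_3$ it is the force that holds the landed vehicle at the site. When the relaxation is lossless, the ignition and touchdown times are thus outputs of one convex problem.

## DISCRETIZATION AND SUCCESSIVE SOLUTION METHOD

Take finitely many point masses $\mu_i>0$ and nodes $j=0,\dots,N$ with time step $h=t_f/N$, where $N\ge2$. Let $y_{ij}$ be the position of mass $i$ at node $j$. With the end values fixed as before, the discrete cost is

$$J_h=\sum_{j=0}^{N-1}\frac{\|r_{j+1}-r_j\|^2+(w_{j+1}-w_j)^2}{2h}+h\sum_{j=1}^{N-1}\left[V(jh,r_j,w_j)+\Phi(jh,r_j)\right]. \tag{21}$$

In the variables $(r,s)$, each kinetic numerator is the least value of $s_j+s_{j+1}-2\chi_j$ subject to

$$\begin{bmatrix}I&r_j&r_{j+1}\\ r_j^T&s_j&\chi_j\\ r_{j+1}^T&\chi_j&s_{j+1}\end{bmatrix}\succeq0. \tag{22}$$

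Indeed, the Schur complement shows that the largest allowed $\chi_j$ is $r_j\cdot r_{j+1}+w_jw_{j+1}$. Each gravity term needs two rotated second order cones. For the laws in Eq. (2), the discrete problem is therefore a semidefinite program with blocks of order at most five.

Now consider coasting. For coefficients $k_{ij}\ge0$ at the interior nodes, freeze gravity in the form

$$\frac{r_{j+1}-2r_j+r_{j-1}}{h^2}=-\sum_ik_{ij}(r_j-y_{ij}). \tag{23}$$

This applies the preferred arrangement of Reference 4 to each mass. Let $M_k$ be the tridiagonal matrix defined, for $\phi_0=\phi_N=0$, by

$$\phi^TM_k\phi=\frac1h\sum_j(\phi_{j+1}-\phi_j)^2-h\sum_{i,j}k_{ij}\phi_j^2.$$

Call $k\ge0$ *admissible* if $M_k$ is positive definite. Eq. (23) then has a unique solution $r(k)$, which minimizes

$$L(r,k)=\sum_j\frac{\|r_{j+1}-r_j\|^2}{2h}+h\sum_{i,j}\left[\tfrac32\mu_i^{2/3}k_{ij}^{1/3}-\tfrac12k_{ij}\|r_j-y_{ij}\|^2\right]. \tag{24}$$

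The minimum $D(k)$ is concave in $k$ and serves as the dual function. Successive solution replaces $k$ by $F(k)$, where

$$F_{ij}(k)=\mu_i/\|r_j(k)-y_{ij}\|^3.$$

**Proposition 7:** Let $\Phi=0$, and let the separation condition hold with $p$ affine. Start from $k=0$. At each iteration, maximize $D$ over the admissible part of the segment from $k$ to $F(k)$. The trajectories $r(k)$ converge to a limit $r^*$ that satisfies Eq. (23) with the exact gravity on the right. The pair $(r^*,0)$ is the unique minimizer of $J_h$.

**Proof:** First check that $F$ is well defined. The vector with entries $\zeta_j=n\cdot r_j(k)-\ell(jh)$ satisfies

$$(M_k\zeta)_j=h\sum_ik_{ij}\left(\ell(jh)-n\cdot y_{ij}\right)\ge0.$$

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $\zeta\ge0$, and $F$ is positive and continuous on the admissible set.

Next, the admissible $k$ with $D(k)\ge D(0)$ form a compact set. They are bounded because $M_k$ has positive diagonal entries. Suppose that a sequence of them tends to $k'$ with $M_{k'}$ singular. This matrix has a nonzero null vector $\phi\ge0$, since taking absolute values cannot increase its quadratic form. Necessarily $\sum k'_{ij}\phi_j>0$. For the uniform straight path $\bar r$ and $\lambda>0$,

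$$L(\bar r+\lambda\phi n,k')\le L(\bar r,k')-\lambda h\delta\sum_{i,j}k'_{ij}\phi_j.$$

Since $\lambda$ is arbitrary, $D$ tends to $-\infty$ along the sequence, a contradiction. Compactness also shows that each line search attains its maximum.

The derivative of $D$ is

$$\frac{\partial D}{\partial k_{ij}}=\frac h2\mu_i^{2/3}\left(k_{ij}^{-2/3}-F_{ij}^{-2/3}\right),$$

with value $+\infty$ at $k_{ij}=0$. It has the sign of $F_{ij}-k_{ij}$. A short step toward $F(k)$ therefore strictly increases $D$ unless $F(k)=k$.

Let $k^*$ be a limit point of the iterates, so that their values increase to $D(k^*)$. If $F(k^*)\ne k^*$, continuity shows that a fixed short step from a nearby iterate exceeds $D(k^*)$. This is impossible, so $F(k^*)=k^*$.

Put $r^*=r(k^*)$. By Eq. (7),

$$J_h(r,w)\ge L(r,k^*)+\tfrac12w^TM_{k^*}w\ge D(k^*)=J_h(r^*,0).$$

The second inequality is strict unless $(r,w)=(r^*,0)$. The minimizer is thus unique. It determines $k^*$, so the whole sequence converges. ∎

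The line search is needed. Define $(Ex)_j=\sum_ix_{ij}(r_j^*-y_{ij})$ and $P=\operatorname{diag}(3\mu_i\|r_j^*-y_{ij}\|^{-5})$. Differentiating Eq. (23) gives

$$F'(k^*)=-hPE^TM_{k^*}^{-1}E,$$

where $M_{k^*}^{-1}$ acts on each coordinate. All eigenvalues are real and nonpositive, so every unstable mode of the undamped iteration alternates in sign.

For example, take one fixed mass, $N=2$, and $r_0=r_f$ at distance $z_0$ from the mass. If the middle node is at distance $z_1$, then $F'=-3(z_1-z_0)/z_0$. The undamped iteration is unstable once $z_1>4z_0/3$. This resembles the alternation between two trajectories that Pinson and Lu saw with one choice of scaling, although their powered iteration is not analyzed here.

## ANALYSIS AND RESULTS

The following results are analytical, and no simulation is reported. They use the 1000 × 500 × 250 m asteroid of Reference 4 with its exact homogeneous field. The 2×2 harmonic truncation is not covered. At the pole its attraction is $-4.4\,\mu/\gamma^2$, which points outward and cannot come from positive mass inside the body.

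For coasting to the north pole from either polar starting point, Proposition 3 with $p=0$ gives height at least $\gamma$ throughout. The convex problem returns a collision free arc for every flight time and spin rate.

For coasting to the equatorial site, let $n$ point toward the site at arrival and take $p=\sqrt{\alpha^2-\gamma^2}$. The start $(2000,-50,-50)$ m has $n\cdot r_0>\alpha$ if the asteroid turns by at most 58 degrees during the flight. Then $n\cdot r\ge\alpha$, and the arc is again collision free. With an 8 hour period, this covers flights of up to 4640 s.

For powered landing at the pole, take $\sigma=0.05$ m/s² and two windows of 98 s. Each left side in Eq. (19) is 240.1 m, so the relaxation is lossless for every coast time. Assume a density of at most 3000 kg/m³ and a spin period of at least 2 hours.

The attraction of a homogeneous body of volume $\frac43\pi R^3$ is at most $3\cdot5^{-2/3}\mu/R^2$.[14] Here $R=500$ m and $\mu\le105$ m³/s², so exterior gravity is below $4.4\times10^{-4}$ m/s². In particular, $c(t)$ stays at height at least $\gamma$ on both windows.

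The minimizer also stays at height at least $\gamma$. Reflecting any lower part in the tangent plane at the pole preserves its kinetic energy, moves it no closer to the mass, and moves it no farther from $c$. By uniqueness there is no such part.

One may therefore take $g=g_c=4.4\times10^{-4}$ m/s². Proposition 6 gives a soft landing when $W<4.81$ m/s. Table 1 uses

$$W\le\frac{2\|c(t_2)-c(t_1)\|}{t_c}+\|\dot c(t_1)\|+gt_c.$$

This bound is convex in $t_c$, so it is enough to check the ends of each range.

**Table 1. Coast times with a guaranteed soft landing.**

| Case in Reference 4 | Bound on $\lVert c(t_2)-c(t_1)\rVert$ | Bound on $\lVert\dot c(t_1)\rVert$ | Coast time |
|---|---|---|---|
| NP | 1231 m | 2.35 m/s | 1500 to 4000 s |
| NP_hov | 1003 m | 0.05 m/s | 500 to 10000 s |

In these ranges the total burn lasts less than 98 s. The 1400 kg sample vehicle thrusts at 69 to 70 N, within its limits, and uses less than 3.2 kg of propellant.

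## CONCLUSION

One slack variable for the squared radius makes the action convex for any moving positive mass distribution and any convex thrust potential. Under the separation condition the relaxation is lossless, and it returns the only trajectory above the plane regardless of mass or flight time. For discretized coasting, the frozen Newtonian coefficients are the dual variables, and a line search makes successive solution converge when a uniformly moving plane separates. Line of sight thrust gives soft landings under an explicit condition on the burn windows. Whether the minimum fuel problem has an exact convex form in such fields remains open.
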